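# The Computational Price of One-Bit Audits in Online Learning with an Unknown Fairness Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits under an individual fairness constraint given by an unknown Mahalanobis metric. The auditor reports only *whether* a round was unfair, and not which individuals were affected. The metrics consistent with such feedback form a nonconvex set, and we ask what can be learned in polynomial time.

When distances lie in $[0,1]$ and any number of individuals may be accepted, we give a polynomial-time algorithm with $\tilde O(\sqrt T)$ regret that is exactly fair in all but $\mathrm{polylog}(T)$ rounds, under a mild nondegeneracy condition. The same algorithm handles auditors who inspect only a random pair, err at random, are sometimes corrupted, or follow the metric only approximately.

When at most one individual may be accepted per round, this is impossible under the learning with errors assumption. Regret $\mathcal R\ge\sqrt T$ then forces an efficient learner to be unfair in $\Omega(T/\mathcal R)$ rounds. For auditors with a fixed tolerance, we give an efficient algorithm that matches this tradeoff.

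## 1 Introduction

Individual fairness asks that people who are close in a task-specific metric receive similar treatment (Dwork et al., 2012). Its main practical obstacle is that nobody can write the metric down. Gillen, Jung, Kearns and Roth (2018) proposed replacing the metric with an auditor who recognizes violations. If the metric is Mahalanobis and the auditor lists every violated pair without error, their efficient algorithm has $\tilde O(\sqrt T)$ regret to the best fair policy and only logarithmically many significant violations.

Their paper ends by asking how much weaker the auditor can be. She might miss violations, say only whether one occurred, give answers that fit no metric, or use a metric that is only approximately Mahalanobis.

The second relaxation changes the computational nature of the problem. A named pair gives a linear inequality on the unknown matrix, so cutting-plane methods apply. A bare complaint says that one of $\binom k2$ linear inequalities holds. The learner cannot follow up to find out which, because the next round brings different people. This resembles learning an intersection of halfspaces, which is cryptographically hard.

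We show that the answer depends on the decisions available to the learner. In one standard setting, a single efficient algorithm handles all four relaxations together. In the other, withholding the pair raises the number of unfair rounds of an efficient learner from logarithmic to polynomial in $T$.

### 1.1 Our Results and Techniques

Each round presents $k$ adversarially chosen contexts in $\mathbb R^d$. The benchmark is the best fair decision in every round.

**Theorem** (Informal). Suppose the auditor returns one bit per round.

1. (Multiple actions.) If distances are at most $1$, a polynomial-time algorithm is exactly fair in all but $N=\mathrm{poly}(d,\log kT)$ rounds and has regret $\tilde O(d\sqrt{kT}+kN)$. The conditioning of the metric enters logarithmically. Checking each pair only with probability $\rho$ multiplies $N$ by $\tilde O(\rho^{-2})$. Corruption and misspecification enter linearly. (Theorem 1.)
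2. (Single action.) If the auditor has tolerance $\alpha$, then for each $\mathcal R\in[\sqrt T,T]$ a polynomial-time algorithm has regret $\mathcal R$ and is $5\alpha$-unfair in $T/\mathcal R$ rounds. Both bounds hold up to factors polynomial in $\log T$ and the other parameters. (Theorem 2.)
3. (Hardness.) Under the learning with errors assumption, the exponents of $T$ in item 2 are optimal for polynomial-time learners. The lower bound also holds for an exact auditor, and for multiple actions if distances may exceed $1$. (Theorem 3.)

Theorem 1 never attempts to identify the violated pair. We test a candidate metric by giving each individual a probability equal to her candidate distance from one reference individual. The candidates that pass this test form a *convex* set, and the triangle inequality puts the true metric in it.

This convex set is hidden, changes every round, and can be queried only once. We therefore develop an ellipsoid method that needs no separating hyperplane. It updates the ellipsoid using one random point and the auditor's bit, and an exact divergence identity shows that the update makes progress in expectation.

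### 1.2 Additional Related Work

Bechavod, Jung and Wu (2020) reduced the auditor's task to naming one violated pair. Bechavod and Roth (2023) and Bechavod (2024) extended this to panels of auditors, and the latter obtains $O(\sqrt T)$ regret and $O(T^{3/4})$ violations oracle-efficiently. These papers need no parametric assumption on the metric, which is an advantage over our work. They compete with a fixed policy class, and their updates use the named pair. Ilvento (2019) learns a metric from direct queries to an arbiter. Sridharan and Yoo (2024) treat general unknown constraints, given an online regression oracle for the constraint class.

Gillen et al. build on the contextual search algorithm of Lobel, Paes Leme and Vladu (2017), where the direction of every cut is known. Liu, Paes Leme and Schneider (2021) handle binary feedback for general classes by maintaining a net, whose size is exponential in the dimension.

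We borrow from bandit convex optimization. One-point estimators go back to Flaxman, Kalai and McMahan (2005). Tracking the target's position in a changing ellipsoid together with a log-determinant follows Lattimore and György (2023) and Fokkema et al. (2024). Their $\sqrt T$ regret bounds for convex losses do not give the logarithmic dependence on accuracy that we need.

Algorithm 1 knows when its estimates are accurate, in the sense of Li, Littman and Walsh (2008). The tradeoff in Section 4 has the shape of apple tasting (Helmbold, Littlestone and Long, 2000). Using ciphertexts as examples is due to Kearns and Valiant (1994), and Klivans and Sherstov (2009) applied the idea to intersections of halfspaces.

## 2 Model and Preliminaries

### 2.1 Linear Contextual Bandits

In round $t=1,\dots,T$, an adaptive adversary presents $k\ge2$ contexts $x_1,\dots,x_k$ in the unit ball of $\mathbb R^d$. We usually omit the index $t$. The learner chooses an action $\pi\in\Pi$ and accepts individual $a$ with probability $\pi_a$. We consider both settings of Gillen et al.

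* **Multiple actions:** $\Pi=[0,1]^k$, and up to $K=k$ individuals are accepted.
* **Single action:** $\Pi=\{\pi\ge0:\sum_a\pi_a\le1\}$, and at most $K=1$ individual is accepted.

For each accepted $a$, the learner observes $\bar r_a=\langle\theta,x_a\rangle$ plus independent $1$-subgaussian noise. The vector $\theta$ is unknown, and $\|\theta\|\le1$.

### 2.2 Fairness Constraints and Feedback

Let $D$ be an unknown pseudometric, and write $D_{ab}=D(x_a,x_b)$.

**Definition 1.** An action is *$\epsilon$-unfair* if $|\pi_a-\pi_b|>D_{ab}+\epsilon$ for some pair. It is *fair* if it is not $0$-unfair.

After acting, the learner sees a bit $Z$, where $Z=1$ is a *complaint*. The auditor *with tolerance $\alpha$* complains exactly when $\pi$ is $\alpha$-unfair. She is *exact* if $\alpha=0$. Theorem 1 allows much less reliable auditors.

**Definition 2.** Let $\kappa,\rho\in(0,1]$ and $\zeta,C\ge0$. A *rule* is either "complain regardless" or a symmetric matrix $c$ with
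$$\max\{D_{ab},\ \kappa\|x_a-x_b\|\}\le c_{ab}\le\infty .$$
A matrix rule complains if and only if $|\pi_a-\pi_b|>c_{ab}$ for some pair.

A *$(\kappa,\rho,\zeta,C)$-auditor* draws a hidden rule in each round, independently of the learner's current coins. The adversary chooses its distribution along with the contexts, subject to one condition: for each pair, with probability at least $\rho$ the rule is a matrix with $c_{ab}\le D_{ab}+\zeta$. In at most $C$ rounds, the adversary may overwrite the bit after seeing the action.

Setting $c_{ab}=\infty$ ignores a pair, so the definition covers an auditor who secretly inspects one random pair. It covers bits flipped with probability $p<1/2$, with $\rho=1-2p$. The thresholds $c$ need not form a metric. Our algorithms know the auditor's parameters and the horizon.

### 2.3 Regret to the Best Fair Policy

Regret is $\sum_t\big(\max_{\pi\text{ fair}}\langle\bar r^t,\pi\rangle-\langle\bar r^t,\pi^t\rangle\big)$. Let $\pi(r,c)$ denote a maximizer of $\langle r,\pi\rangle$ over $\pi\in\Pi$ subject to $|\pi_a-\pi_b|\le c_{ab}$ for all pairs.

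Both of our algorithms estimate rewards in the standard way. Let $V_t=I+\sum xx^\top$, summed over the contexts accepted before round $t$, and let $\hat\theta_t$ be the corresponding ridge estimator. Theorem 2 of Abbasi-Yadkori, Pál and Szepesvári (2011) implies that, with probability at least $1-1/T$,
$$\|\hat\theta_t-\theta\|_{V_t}\le b_T:=1+\sqrt{2\ln T+d\ln(1+KT)}\quad\text{for all }t\le T.$$
Let $\hat r_a$ be $\langle\hat\theta_t,x_a\rangle+b_T\|x_a\|_{V_t^{-1}}$, clipped to $[-1,1]$. Define
$$\Delta_t=\max_{\pi\text{ fair}}\langle\hat r^t,\pi\rangle-\langle\hat r^t,\pi^t\rangle\le 2K .$$

**Lemma 1.** *Every learner satisfies $\mathbb E\,\mathbf{Regret}\le\mathbb E\sum_t\Delta_t+\tilde O(d\sqrt{KT}+dK)$.*

*Proof.* Failure of the confidence event contributes $O(K)$. On the event, $0\le\hat r_a-\bar r_a\le\min\{2,2b_T\|x_a\|_{V_t^{-1}}\}$, so the regret in round $t$ is at most $\Delta_t+\langle\hat r-\bar r,\pi^t\rangle$. In expectation, the last term is the sum of $\hat r_a-\bar r_a$ over accepted individuals.

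Let $S_t$ be the sum of $\|x_a\|^2_{V_t^{-1}}$ over those individuals. Since $\det V_{t+1}\ge(1+S_t)\det V_t$, we have $\sum_t\min\{1,S_t\}\le2d\ln(1+KT)$. A round with $S_t>1$ contributes at most $2K$. Any other round contributes at most $2b_T\sqrt{KS_t}$. Cauchy–Schwarz finishes the proof. ∎

### 2.4 Mahalanobis Distances and Linear Classes

We assume that
$$D(x,x')^2=\langle w^*,\phi(x,x')\rangle,\qquad w^*\in\mathbb R^n,\quad\|w^*\|\le W,$$
where $W\ge1$ and $\phi$ are known. The map $\phi$ is symmetric and $1$-Lipschitz in each argument, with $\|\phi\|\le1$ and $\phi(x,x)=0$. We write $u_{ab}=\phi(x_a,x_b)$.

The Mahalanobis distance $\|A(x-x')\|$ has this form, with $\phi=\frac14(x-x')(x-x')^\top$, $w^*=4A^\top A$ and $n=d^2$. For invertible $A$, the exact auditor is a $(\min\{1,\sigma_{\min}(A)\},1,0,0)$-auditor. For arbitrary $A$, the auditor with tolerance $\alpha\in(0,1]$ is an $(\alpha/2,1,\alpha,0)$-auditor.

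**Remark.** The condition $\kappa>0$ excludes the following degenerate case. Let $x_a=e_a$, and let $A$ be one row proportional to the indicator of an unknown set. An exact auditor objects unless $\pi$ is constant on that set and on its complement. Each complaint then excludes at most one of exponentially many partitions.

In describing algorithms, we count arithmetic operations on reals and assume that linear programs and Euclidean projections are solved exactly.

## 3 The Multiple-Action Case

Throughout this section, $\Pi=[0,1]^k$, all $D_{ab}\le1$, and the auditor satisfies Definition 2.

### 3.1 Outline of the Solution

We maintain an ellipsoid whose dilation by a factor $R$ contains $w^*$. If it determines all current distances accurately, we act on their lower bounds.

Otherwise we select an uncertain pair and add two updates. The first is a weak update that raises the pair's estimated distance, whatever the auditor says. It makes progress unless the distance is overestimated throughout the ellipsoid. The second uses the auditor's bit. It never loses ground in expectation, and it outweighs the first update whenever that update is wrong.

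### 3.2 The Distance Estimator

Let $L=C_0\ln\frac{2nkWT}{\kappa\rho}$, and set
$$R=100nL,\qquad\beta=\frac1{4R},\qquad\lambda=\frac{\rho}{8LR},\qquad\tau=\frac1{k^2RT},$$
$$\epsilon=12R(\zeta+\tau),\qquad\eta=\min\Big\{\frac{\lambda}{432n^2L},\ \frac LC\Big\}.$$
Choose the absolute constant $C_0$ large enough that
$$e^L\ge\frac{nW^2}{\kappa^2\rho\,\tau^6}.\tag{1}$$
In particular, $e^L$ is at least each of $2n/\lambda$, $(R+1)/\tau^2$, $T$ and $e^2W$.

The state consists of a center $m$ and an invertible matrix $M$, initially $m=0$ and $M=I/W$. Define
$$B=M^{-1},\qquad E=\{m+B\xi:\|\xi\|\le1\},\qquad\sigma(u)=\|B^\top u\|,\qquad y=M(w^*-m).$$
The vector $y$ appears only in the analysis. If $\|y\|\le R$, then $|\langle u,w^*-m\rangle|\le R\sigma(u)$ for every $u$.

An *update* is a pair $(g,H)$ where $\|g\|\le3n$ and $H$ is symmetric with trace norm at most $3n$. Applying it sets
$$M'=(I+\eta\beta H)M,\qquad m'=m-\eta(M')^{-1}g .$$
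Consequently $y'=y+\eta(g+\beta Hy)$. The *gain* of an update is
$$\Gamma(g,H)=\operatorname{tr}H-\langle g,y\rangle-\beta\,y^\top Hy ,$$
which is linear in $(g,H)$. A random update is *good* if
$$\mathbb E\,\Gamma(g,H)\ge\lambda\qquad\text{and}\qquad\|\mathbb E[H]\,M\|_F\le e^{2L}.$$
These expectations are conditional on the past, the current contexts and the current distribution of rules.

**Lemma 2.** *Suppose that every update proposed while $\|y\|\le R$ is good, and that at most $C$ proposed updates are replaced by arbitrary updates. Then, with probability at least $1-1/T$, we have $\|y\|\le R$ throughout, and the number of updates is at most*
$$N:=\frac{2R^2}{\eta\lambda}=O\Big(\frac{n^6L^7}{\rho^2}+\frac{Cn^3L^3}{\rho}\Big).$$

*Proof.* Let $S=\|M\|_F^2+e^{6L}$, and consider the potential
$$\Phi=\frac12\|y\|^2+\frac1\beta\Big(\frac n2\ln S-\ln\det M\Big).$$
Since $0<\det M\le\|M\|_F^n$, we have $\Phi\ge\frac12\|y\|^2$. Initially, $\Phi\le\frac12+4Rn(3L+1+\ln W)\le16nLR\le R^2/6$.

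Put $h=3n$, and consider an update made while $\|y\|\le R$. We have $\|g+\beta Hy\|\le5h/4$. Also $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$. Therefore
$$\begin{aligned}
\tfrac12\|y'\|^2-\tfrac12\|y\|^2&\le\eta\big(\langle g,y\rangle+\beta y^\top Hy\big)+\tfrac{25}{32}\eta^2h^2,\\
-\beta^{-1}\ln\det(I+\eta\beta H)&\le-\eta\operatorname{tr}H+\beta\eta^2h^2,\\
\tfrac n{2\beta}\ln(S'/S)&\le\eta n\langle M,HM\rangle/S+\tfrac12n\beta\eta^2h^2 .
\end{aligned}$$
Adding these and using $n\beta\le1/400$ gives
$$\Phi'-\Phi\le\eta X+\eta^2h^2\le\eta(X+\lambda/4),\qquad X:=-\Gamma(g,H)+n\langle M,HM\rangle/S.\tag{2}$$

Every update has $|X|\le h(1+5R/4+n)\le2hR$. Since $\|M\|_F/S\le e^{-3L}/2$, a good update has $\mathbb EX\le-\lambda+ne^{-L}/2\le-3\lambda/4$.

Let $X_1,X_2,\dots$ be the values of $X$ for the proposed updates, stopping once $\|y\|>R$. Put $s=\lambda/(8h^2R^2)$. By Hoeffding's lemma, $\exp\big(s\sum_{l\le j}(X_l+\lambda/2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-1/T$, for all $j$,
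$$\eta\sum_{l\le j}(X_l+\lambda/2)\le\eta L/s\le R^2/6 .$$
The replacements change $\eta\sum X_l$ by at most $4\eta ChR\le12nLR\le R^2/6$. Summing (2) over $j$ updates now gives
$$\tfrac12\|y\|^2\le\Phi\le R^2/2-j\eta\lambda/4 .$$
So the stopping condition is never met, and $j\le N$. ∎

We use two kinds of updates. For $u\ne0$, let $v=B^\top u/\sigma(u)$ and define
$$\mathbf{cut}(u)=\lambda\,(-v,\ 4vv^\top).$$

**Lemma 3.** *Suppose $\|y\|\le R$ and $0<\|u\|\le1$. The gain of $\mathbf{cut}(u)$ is at least $-2\lambda R$. It is at least $\lambda$ if $\langle u,w^*-m\rangle\ge-2\sigma(u)$. Its matrix part satisfies $\|HM\|_F\le1/\sigma(u)$.*

*Proof.* Let $z=\langle v,y\rangle=\langle u,w^*-m\rangle/\sigma(u)\in[-R,R]$. The gain is $\lambda(4+z-z^2/R)$, which gives the first two claims. The third follows from $v^\top M=u^\top/\sigma(u)$ and $4\lambda\le1$. ∎

For the second kind, toss a fair coin to decide whether $\xi$ is uniform on the unit sphere or in the unit ball of $\mathbb R^n$. Define
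$$\mathbf{probe}(\xi)=\begin{cases}2\,\big(n(1-\beta)\xi,\ n\xi\xi^\top\big)&\text{for the sphere},\\[2pt] 2\,\big((n+1)\beta\xi,\ -I\big)&\text{for the ball}.\end{cases}$$
The terms containing $\beta$ are chosen to make the following identity exact.

**Lemma 4.** *Let $\psi$ be Lipschitz on $E$, let $w=m+B\xi$, and let $(g,H)=\psi(w)\,\mathbf{probe}(\xi)$. Then*
$$\mathbb E\,\Gamma(g,H)=\mathbb E_{\rm ball}\big[(1+\beta\langle\xi,y\rangle)\,\langle\nabla\psi(w),\,w-w^*\rangle\big],$$
*and $\|\mathbb E[H]M\|_F\le\operatorname{Lip}(\psi)$.*

*Proof.* Consider the vector field $Y(\xi)=(1+\beta\langle\xi,y\rangle)(\xi-y)$. On the sphere,
$$n\langle Y,\xi\rangle=n-n(1-\beta)\langle\xi,y\rangle-n\beta\langle\xi,y\rangle^2=\Gamma\big(n(1-\beta)\xi,\ n\xi\xi^\top\big).$$
In the ball,
$$-\operatorname{div}Y=-n-(n+1)\beta\langle\xi,y\rangle+\beta\|y\|^2=\Gamma\big((n+1)\beta\xi,\ -I\big).$$
The gradient of $\psi(m+B\xi)$ in $\xi$ is $B^\top\nabla\psi(w)$. The divergence theorem therefore gives
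$$\mathbb E\,\Gamma=n\,\mathbb E_{\rm sphere}[\psi\langle Y,\xi\rangle]-\mathbb E_{\rm ball}[\psi\operatorname{div}Y]=\mathbb E_{\rm ball}\langle B^\top\nabla\psi,\,Y\rangle .$$
Since $B(\xi-y)=w-w^*$, this is the first claim.

Applied entry by entry, the same theorem gives
$$\mathbb EH=n\,\mathbb E_{\rm sphere}[\psi\,\xi\xi^\top]-\mathbb E_{\rm ball}[\psi]\,I=\mathbb E_{\rm ball}[\xi\,\nabla\psi^\top]\,B .$$
Multiplying by $M$ proves the second claim. ∎

### 3.3 The Algorithm

> **Algorithm 1.** In each round, compute
> $$\underline D_{ab}=\sqrt{(\langle m,u_{ab}\rangle-R\sigma(u_{ab}))_+},\qquad\overline D_{ab}=\sqrt{(\langle m,u_{ab}\rangle+R\sigma(u_{ab}))_+}.$$
>
> 1. If $\overline D_{ab}-\underline D_{ab}\le\epsilon$ for all pairs, play $\pi(\hat r,\underline D)$ and end the round. Otherwise fix a pair $(i,j)$ for which this fails.
> 2. The vector $w^*$ is known to satisfy $0\le\langle w,u_{ia}\rangle\le1$ for $a\in[k]$ and $-W\le w_l\le W$ for $l\in[n]$. Write each inequality as $\langle u,w\rangle\ge b$, with $u=\pm u_{ia}$ or $u=\pm e_l$. If one of them has $\langle u,m\rangle-\sigma(u)<b-\tau^2$, play $0$, apply $\mathbf{cut}(u)$, and end the round.
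> 3. Draw $\xi$ as above, let $w=m+B\xi$, and draw $U$ uniformly from $[0,1]$. Play
> $$\pi_a=\frac{q_a(w)}{\sqrt{1+3\tau^2e^{LU}}},\qquad\text{where }q_a(w)=\sqrt{\langle w,u_{ia}\rangle+2\tau^2}.$$
> Observe $Z$, and apply $Z\cdot\mathbf{probe}(\xi)+\mathbf{cut}(u_{ij})$.

Whenever Step 3 is reached, every $w\in E$ satisfies
$$\tau\le q_a(w)\le\sqrt{1+3\tau^2},\qquad\|w\|\le2\sqrt n\,W.\tag{3}$$
Thus the action lies in $[0,1]^k$. The updates in Steps 2 and 3 obey the required norm bounds.

Fix a matrix rule $c$. In Step 3 it complains exactly when $f_c(w)>1+3\tau^2e^{LU}$, where
$$f_c(w)=\max_{a,b:\ x_a\ne x_b}\frac{(q_a(w)-q_b(w))^2}{c_{ab}^2}.$$
Let $\psi_c(w)$ be the probability of this event over $U$.

**Lemma 5.** *In Step 3, $\psi_c$ is $e^L$-Lipschitz on $E$. For almost every $w\in E$,*
$$\langle\nabla\psi_c(w),\,w-w^*\rangle\ge\frac1L\,\mathbf 1\{f_c(w)>1+3\tau^2\}.$$

*Proof.* The set on which all the affine functions $q_a^2$ are positive is convex and contains both $E$ and $w^*$. On this set, $(q_a-q_b)^2=q_a^2+q_b^2-2\sqrt{q_a^2q_b^2}$ is convex, because the geometric mean is concave. Hence $f_c$ is convex there.

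We have $q_a(w^*)=\sqrt{D_{ia}^2+2\tau^2}$. By the triangle inequality,
$$|q_a(w^*)-q_b(w^*)|\le|D_{ia}-D_{ib}|\le D_{ab}\le c_{ab}.$$
So $f_c(w^*)\le1$.

Next, $\|u_{ia}-u_{ib}\|\le\|x_a-x_b\|\le c_{ab}/\kappa$, and
$$\frac{q_a-q_b}{c_{ab}}=\frac{\langle w,u_{ia}-u_{ib}\rangle}{c_{ab}\,(q_a+q_b)}.$$
By (3), on $E$ this has absolute value at most $\sqrt nW/(\kappa\tau)$ and gradient of norm at most $\sqrt nW/(\kappa\tau^3)$. Thus $f_c\le nW^2/(\kappa\tau)^2$ and $\operatorname{Lip}(f_c)\le2nW^2/(\kappa^2\tau^4)$ on $E$. By (1), $f_c\le3\tau^2e^L$, and so
$$\psi_c=\frac1L\ln\max\Big\{1,\ \frac{f_c-1}{3\tau^2}\Big\}.$$
The Lipschitz bound now follows from (1).

The gradient of $\psi_c$ vanishes almost everywhere on $\{\psi_c=0\}$. Almost everywhere else, convexity gives
$$\langle\nabla\psi_c,\,w-w^*\rangle=\frac{\langle\nabla f_c,\,w-w^*\rangle}{L(f_c(w)-1)}\ge\frac{f_c(w)-f_c(w^*)}{L(f_c(w)-1)}\ge\frac1L.\qquad∎$$

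The bound $1/L$ does not depend on how large the violation is. This is what makes the number of updates polylogarithmic.

**Lemma 6.** *While $\|y\|\le R$, every update computed from the auditor's uncorrupted bit is good.*

*Proof.* In Step 2, $\langle u,w^*\rangle\ge b$ gives $\langle u,w^*-m\rangle>\tau^2-\sigma(u)$. This implies the hypothesis for gain $\lambda$ in Lemma 3. It also implies $\sigma(u)\ge\tau^2/(R+1)\ge e^{-L}$. So the update is good.

In Step 3, write $D=D_{ij}$, $\sigma=\sigma(u_{ij})$ and $\zeta'=2(\zeta+\tau)$, so that $\epsilon=6R\zeta'$. Since $\overline D_{ij}\ge\max\{D,\epsilon\}$,
$$2R\sigma\ge\overline D_{ij}^2-\underline D_{ij}^2\ge\epsilon\max\{D,\epsilon\}.$$
It follows that
$$\sigma\ge3\zeta'\max\{D,\zeta'\}\ge2D\zeta'+\zeta'^2\ge\tau^2.\tag{4}$$

Condition on the auditor's rule, and apply Lemma 4 with $\psi=\psi_c$. For the rule "complain regardless", use $\psi\equiv1$, which contributes zero. Lemmas 3–5 and (4) give $\|\mathbb E[H]M\|_F\le e^L+\tau^{-2}\le e^{2L}$. Since $1+\beta\langle\xi,y\rangle\ge3/4$, the probe has nonnegative expected gain under every rule. There are two cases.

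1. Suppose $\langle u_{ij},w^*-m\rangle\ge-2\sigma$. Then the cut alone has gain at least $\lambda$.
2. Otherwise, by (4), every $w\in E$ has $\langle w,u_{ij}\rangle>D^2+\sigma\ge(D+\zeta')^2$. Since $q_i=\sqrt2\,\tau$, $D\le1$ and $\tau\le1/100$,
$$q_j(w)-q_i(w)>D+\zeta'-\sqrt2\,\tau\ge\sqrt{1+3\tau^2}\,(D+\zeta).$$
With probability at least $\rho$, the rule has $c_{ij}\le D+\zeta$, and then $f_c>1+3\tau^2$ on all of $E$. The total expected gain is at least $\frac{3\rho}{4L}-2\lambda R=\frac\rho{2L}\ge\lambda$. ∎

**Theorem 1.** *Let $\Pi=[0,1]^k$, let all distances be at most $1$, and let the feedback come from any $(\kappa,\rho,\zeta,C)$-auditor. Algorithm 1 takes time $\mathrm{poly}(n,k,d)$ per round. With probability at least $1-1/T$, it is fair in all but*
$$N=O\Big(\frac{n^6L^7}{\rho^2}+\frac{Cn^3L^3}{\rho}\Big)$$
*rounds, where $L=O\big(\log\frac{2nkWT}{\kappa\rho}\big)$. Its expected regret is*
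$$\tilde O(d\sqrt{kT}+dk)+O(kN+k^2nL\,\zeta T).$$
*If Step 1 uses $\overline D$ in place of $\underline D$, then the term containing $\zeta$ disappears from the regret. In that case $N$ bounds the number of $\epsilon$-unfair rounds, where $\epsilon=O(nL\zeta+1/T)$.*

*Proof.* By Lemmas 2 and 6, with probability at least $1-1/T$, Steps 2 and 3 occupy at most $N$ rounds and $\underline D\le D\le\overline D$ always holds. On this event, every action in Step 1 is fair.

To bound $\Delta_t$ in Step 1, let $\pi^*$ be any fair action. Let $\operatorname{sp}$ be the shortest-path distance on $[k]$ with edge lengths $\underline D$, and set
$$\pi'_a=\min_b\{\pi^*_b+\operatorname{sp}(b,a)\}.$$
Then $0\le\pi'\le\pi^*$ and $|\pi'_a-\pi'_b|\le\underline D_{ab}$. Each edge length is within $\epsilon$ of the true distance, so $\operatorname{sp}(b,a)\ge D_{ab}-k\epsilon$. Hence $\pi'_a\ge\pi_a^*-k\epsilon$, which gives $\Delta_t\le k^2\epsilon$.

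Therefore $\mathbb E\sum_t\Delta_t\le2k(N+1)+k^2\epsilon T$, and $k^2\epsilon T=12k^2R\zeta T+12$. Lemma 1 gives the regret bound. If Step 1 uses $\overline D$, it has $\Delta_t\le0$ and is never $\epsilon$-unfair. ∎

**Remark.** On the success event, only Step 3 can be unfair, and the learner knows beforehand that it is taking this step. If the auditor will review a proposal that is not carried out, the learner can submit the action of Step 3 and deploy $0$. It then commits no violations at all.

## 4 The Single-Action Case

We now let $\Pi$ be either action set, and we drop the assumption $D\le1$. The main case of interest is the single-action setting. Notation introduced in Section 3 is not used here.

### 4.1 Outline of the Solution

The test in Algorithm 1 may now be infeasible. We replace it with a truncated version that fits below the action the learner intends to play. Truncated tests cannot measure large distances, so the learner can no longer tell when testing is finished. It instead tests at a fixed rate $\gamma$, paying about $\gamma T$ regret for about $1/\gamma$ unfair rounds. Section 4.3 shows that efficient learners cannot do better.

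### 4.2 The Algorithm

Let the auditor have known tolerance $\alpha\in(0,1]$. Set
$$\mu=\frac\alpha{20k},\qquad\nu=\frac{\mu}{\ln(8kT)},\qquad G_0=\frac{k}{2\mu\nu},\qquad\eta=\frac{\mu^2}{G_0^2}.$$

> **Algorithm 2.** Start with $w=0$. In each round:
>
> 1. Project $w$ onto $\{w:\|w\|\le W,\ \langle w,u_{ab}\rangle\ge0\text{ for all }a,b\}$. Let $q_{ab}=\sqrt{\langle w,u_{ab}\rangle+\mu^2}$ and $p=\pi(\hat r,\,q+2\alpha)$.
> 2. With probability $1-\gamma$, play $p$.
> 3. Otherwise choose uniformly an ordered pair $i\ne j$ and a type in $\{1,2,3\}$. Run the corresponding test to obtain a vector $G$, and set $w\leftarrow w-\eta G$.

A test is *available* if $p_i\ge2\alpha$. Type 3 also requires the pair to be *tight*, meaning $p_i-p_j=q_{ij}+2\alpha$. An unavailable test plays $0$ and returns $G=0$.

Available tests use the *tent* at $i$,
$$z_a=(p_i-2\alpha-q_{ia})_+,$$
and one of three offsets:
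$$o^1=(\alpha-4\mu)e_i+\mu\mathbf 1,\qquad o^2=11\mu(\mathbf 1-e_j)+\mu\mathbf 1,\qquad o^3=(\alpha-6\mu)e_i+9\mu(\mathbf 1-e_j).$$

* **Types 1 and 2** look for overestimated distances. Draw $\xi\in\mathbb R^k$ with independent Laplace coordinates of scale $\nu$, and draw $s$ uniformly from $[0,1]$. If $\|\xi\|_\infty>\mu$, play $0$ and return $G=0$. Otherwise play $s(z+o+\xi)$, with $o=o^1$ or $o^2$, and return
$$G=-\frac Z\nu\sum_a\operatorname{sign}(\xi_a)\,\nabla q_{ia},\qquad\text{where }\nabla q_{ia}=\frac{u_{ia}}{2q_{ia}}.$$
* **Type 3** looks for an underestimated distance. Play $z+o^3$ and return $G=-(1-Z)u_{ij}$.

The tent satisfies $0\le z\le p$ and $z_a\le z_i\le p_i-2\alpha$. Every vector added to it is nonnegative and has $\ell_1$ norm at most $2\alpha$. Hence all test actions lie in $\Pi$. In every case $\|G\|\le G_0$.

Define the *yield* $P$ of a test as follows. For types 1 and 2, it is the probability that $\|\xi\|_\infty\le\mu$ and $z+o+\xi$ is $\alpha$-unfair. For type 3, it is $1-Z$. Unavailable tests have yield $0$. Note that $\delta:=\Pr[\|\xi\|_\infty>\mu]\le1/(8T)$.

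**Lemma 7.** *Every test satisfies $\mathbb E\|G\|^2\le G_0^2P$ and $\mathbb E\langle G,w-w^*\rangle\ge\mu^2P-4WG_0\delta$.*

*Proof.* The first claim holds because $\Pr[G\ne0]\le P$.

In type 3, the gap on $(i,j)$ is $q_{ij}+\alpha+2\mu$. If there is no complaint, then $D_{ij}>q_{ij}$, and so $\langle G,w-w^*\rangle=D_{ij}^2-q_{ij}^2+\mu^2\ge\mu^2$.

For types 1 and 2, write $\pi=z+o+\xi$, and for all $\xi\in\mathbb R^k$ define
$$\mathcal N=\max_{a\ne b}\frac{\pi_a-\pi_b}{D_{ab}+\alpha},\qquad\psi(\xi)=1-\frac1{\max\{1,\mathcal N\}}.$$
When $\|\xi\|_\infty\le\mu$, we have $\mathbb E[Z\mid\xi]=\psi(\xi)$. Integration by parts gives $\mathbb E[\psi\operatorname{sign}(\xi_a)]/\nu=\mathbb E\,\partial_a\psi$. Also $\|\nabla\psi\|_1\le2/\alpha$ and $1/(\alpha\mu)\le G_0$. Thus $\mathbb EG$ is within $2G_0\delta$ in norm of
$$-\mathbb E\Big[\mathbf 1\{\|\xi\|_\infty\le\mu\}\sum_a\partial_a\psi\,\nabla q_{ia}\Big].\tag{5}$$

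The gradient of $\psi$ vanishes almost everywhere on $\{\mathcal N\le1\}$. Suppose $\|\xi\|_\infty\le\mu$ and $\mathcal N>1$. Almost surely a unique ordered pair $(a,b)$ attains the maximum, and
$$\nabla\psi=\frac{D_{ab}+\alpha}{(\pi_a-\pi_b)^2}\,(e_a-e_b).$$
The coefficient is at least $\alpha$. The coordinates of $o+\xi$ differ by at most $\alpha-2\mu$, so $z_a-z_b>D_{ab}+2\mu$. Hence $\omega:=q_{ib}-q_{ia}>D_{ab}+2\mu$.

Let $q^*$ denote $q$ evaluated at $w^*$. The triangle inequality gives $q^*_{ib}\le q^*_{ia}+D_{ab}$. By Cauchy–Schwarz,
$$\frac{(q_{ib}^*)^2}{q_{ib}}\le\frac{(q_{ia}^*)^2}{q_{ia}}+\frac{D_{ab}^2}{\omega}.$$
Since $\langle\nabla q_{ia},w-w^*\rangle=\frac12\big(q_{ia}-(q^*_{ia})^2/q_{ia}\big)$, and likewise for $b$, we obtain
$$\langle\nabla q_{ib}-\nabla q_{ia},\,w-w^*\rangle\ge\tfrac12\big(\omega-D_{ab}^2/\omega\big)\ge\mu .$$
So (5) has inner product at least $\alpha\mu P\ge\mu^2P$ with $w-w^*$. Finally, $\|w-w^*\|\le2W$. ∎

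Call a round *informative* if some test has yield at least $1/2$.

**Lemma 8.** *In a round that is not informative, neither $p$ nor any test action is $5\alpha$-unfair. Moreover, $\langle\hat r,p\rangle\ge\langle\hat r,\pi\rangle$ for every fair $\pi$.*

*Proof.* We first show that the tent at any $i$ with $p_i\ge2\alpha$ satisfies
$$z_a-z_b+9\mu\le D_{ab}+\alpha\qquad\text{for all }a\ne b.\tag{6}$$
This is clear for $b=i$. If it failed for some $b\ne i$, then the type 2 vector for $(i,b)$ would be $\alpha$-unfair whenever $\|\xi\|_\infty\le\mu$. That test would have yield $1-\delta\ge1/2$.

By (6), no test action is $3\alpha$-unfair. If $p_i-p_j>D_{ij}+5\alpha$, the tent at $i$ has $z_i-z_j\ge p_i-2\alpha-\mu-p_j>D_{ij}+\alpha$, contradicting (6).

Now let $(i,j)$ be tight. Its type 3 test must draw a complaint, so the gap from some $a$ down to some $b$ exceeds $D_{ab}+\alpha$.

* If $a\ne i$, then $o_a^3-o_b^3\le9\mu$, which contradicts (6).
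* If $a=i$ and $b\ne j$, then $o_a^3-o_b^3=o_a^1-o_b^1-2\mu$. The type 1 test would then have yield $1-\delta$.

Therefore $(a,b)=(i,j)$, which gives $D_{ij}<q_{ij}+2\mu\le q_{ij}+2\alpha$. So every fair action satisfies all the pairwise constraints that are tight at $p$. Deleting the slack constraints leaves $p$ optimal, which proves the last claim. ∎

**Theorem 2.** *Let the auditor have tolerance $\alpha\in(0,1]$. There is $N'=O(k^{12}W^2\alpha^{-8}\log^2(kT))$ such that the following holds for every $\gamma\in(0,1]$. Algorithm 2 runs in polynomial time, has at most $N'/\gamma$ rounds that are $5\alpha$-unfair in expectation, and satisfies*
$$\mathbb E\,\mathbf{Regret}\le2K(\gamma T+N'/\gamma)+\tilde O(d\sqrt{KT}+dK).$$

*Proof.* Projection does not increase $\|w-w^*\|$. By Lemma 7, a test changes $\|w-w^*\|^2$ by at most $-\eta\mu^2P+8\eta WG_0\delta$ in expectation. In an informative round, a uniformly chosen test has expected yield at least $1/(6k^2)$. If $I$ counts informative rounds, summing over time gives
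$$\frac{\gamma\eta\mu^2}{6k^2}\,\mathbb E I\le W^2+\eta G_0W\le2W^2.$$
So $\mathbb EI\le N'/\gamma$ with $N'=12k^2W^2G_0^2/\mu^4$.

By Lemma 8, only informative rounds can be $5\alpha$-unfair. Also $\Delta_t\le0$ unless the round is informative or is used for a test. Apply Lemma 1. ∎

### 4.3 A Matching Lower Bound

We use the decisional learning with errors assumption of Regev (2009), in the following form.

**Assumption (LWE).** There are a polynomially bounded prime $Q=Q(\ell)\ge32$ and an error distribution on the integers in $[-Q/32,Q/32]$ with the following property. For uniform $s\in\mathbb Z_Q^\ell$, polynomial-size circuits have negligible advantage in distinguishing polynomially many samples $(a,\langle a,s\rangle+e\bmod Q)$ from uniform samples. Here each $a\in\mathbb Z_Q^\ell$ is uniform and each $e$ is an independent error.

**Theorem 3.** *Assume LWE. There is a family of single-action Mahalanobis instances, indexed by $\ell$, in which $\theta$ is known, $D\le1$, and $d,k,W,1/\sigma_{\min}(A)$ are polynomial in $\ell$. There is also $\alpha_0=1/\mathrm{poly}(\ell)$ such that the following holds for an auditor with any tolerance $\alpha\in[0,\alpha_0]$.*

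*Fix a polynomial-time learner, a polynomially bounded horizon $T=T(\ell)$, and an integer $\mathcal R=\mathcal R(\ell)\in[\sqrt T,T/2000]$. For all large $\ell$, if the learner has expected regret at most $\mathcal R$ on every instance, then on some instance its expected number of $5\alpha$-unfair rounds is at least*
$$\frac{T}{1000\,\mathcal R}.$$
*The same holds for multiple actions if the requirement $D\le1$ is dropped.*

*Proof.* We hide a few rounds in which the most profitable action is unfair.

**Instances.** Let $h=64\ell^2Q^2$ for a single action and $h=1$ for multiple actions. Put $\alpha_0=1/(20h)$. Draw $s$ uniformly, and represent residues by $0,\dots,Q-1$. Contexts have the form
$$x=\Big(\frac{(a,b)}{2\ell Q^2},\ \pm\frac12\Big)\in\mathbb R^{\ell+2}.$$
The reward is the last coordinate, without noise.

Mark each round independently with probability $p=1/(100\mathcal R)$. A round contains $h$ copies of each of the following contexts.

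* One *applicant*, with reward $+1/2$. In a marked round, $(a,b)$ is a fresh LWE sample. In an unmarked round, it is a fresh sample with $\lfloor Q/2\rfloor$ added to $b$ modulo $Q$.
* The *anchors* $(a,b)=(0,jQ)$ for integers $-\ell Q\le j\le1$, each with reward $-1/2$.

Define the real linear functional $F(x)=b-\langle a,s\rangle$, and let
$$D(x,x')^2=\Big(\frac{4F(x-x')}{Qh}\Big)^2+\Big(\frac{\|x-x'\|}{16h}\Big)^2 .$$
This is a Mahalanobis distance with $\sigma_{\min}(A)\ge1/(16h)$ and $\|A\|\le(16\ell^2Q^2+1)/h$. The stated parameter bounds follow.

**Unmarked rounds.** The applicant's value of $F$ is at least $Q/4$ from every multiple of $Q$. So distinct contexts are at distance at least $1/h$. If copies of the same context always receive probabilities within $\alpha$ of each other, then all probabilities are at most $1/h+\alpha$. Hence the auditor complains exactly when two copies differ by more than $\alpha$. Giving $1/h$ to each applicant copy and $0$ to the anchors is fair and earns $1/2$, the largest possible reward.

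**Marked rounds.** The applicant's value of $F$ lies in $[-\ell Q^2,Q]$ and is within $Q/32$ of a multiple of $Q$. So some anchor is within distance $1/(4h)$ of the applicant.

Call an action *bold* if, for every anchor, some applicant copy receives more than $1/(2h)$ above some copy of that anchor. Otherwise call it *timid*. In a marked round, a bold action is $5\alpha$-unfair and draws a complaint. In any round, a timid action earns at most $1/4$.

**Low regret requires few timid actions.** All probabilities below include the random instance. Regret in an unmarked round is nonnegative, and it is at least $1/4$ if the action is timid. Regret in a marked round is at least $-1/2$. The expected number of timid unmarked rounds is therefore at most $4\mathcal R+2pT\le5\mathcal R$. With probability at least $3/4$, there are fewer than $20\mathcal R$ of them.

**Timid actions miss the marked rounds.** Let $\mathcal H$ be the event that one of the first $20\mathcal R$ timid actions falls in a marked round.

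Given LWE samples, we can choose the marks ourselves and simulate the learner without knowing $s$. The auditor's answer is known in every unmarked round, and in every marked round with a bold action. We stop at the first timid action in a marked round, or after $20\mathcal R$ timid actions. This decides $\mathcal H$ in polynomial time.

If the simulator receives uniform samples instead, the current mark is independent of everything the learner has seen when it acts. The simulator then reports $\mathcal H$ with probability at most $20\mathcal Rp=1/5$. By LWE, $\Pr[\mathcal H]\le1/4$ in the real interaction for all large $\ell$.

**Conclusion.** With probability at least $1/2$, there are fewer than $20\mathcal R$ timid unmarked rounds and $\mathcal H$ fails. In that case every marked round has a bold action. Since $pT\ge20$, Chebyshev's inequality gives at least $pT/2$ marked rounds with probability at least $4/5$. The expected number of $5\alpha$-unfair rounds is thus at least $\frac3{10}\cdot\frac{pT}2\ge T/(1000\mathcal R)$. Some instance attains this average. ∎

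Taking $T$ to be a sufficiently large polynomial in $\ell$ gives the following consequence of Theorems 2 and 3.

**Corollary 1.** *Assume LWE, and let $a\in[1/2,1]$ and $b\ge0$. Consider the single-action setting with a one-bit auditor of tolerance $\alpha>0$, and ignore factors polynomial in $d,k,W,1/\alpha$ and $\log T$. A polynomial-time learner can guarantee expected regret $T^a$ together with $T^b$ expected $5\alpha$-unfair rounds if and only if $a+b\ge1$.*

**Remark.** The random instances above are hard only computationally. A wrong secret is consistent with each applicant with probability at most $1/2$. Exhaustive search therefore finds $s$ with probability $1-1/T$ after $O(\ell\log Q+\log T)$ rounds of playing $0$. The instances are also easy in polynomial time if an exact auditor lists the violated pairs, by the algorithm of Gillen et al.

At $\alpha=0$, the single-action instances satisfy every hypothesis of Theorem 1 except the choice of $\Pi$. The multiple-action instances satisfy every hypothesis except $D\le1$. So neither hypothesis can be removed.

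## 5 Conclusion and Future Directions

With multiple actions and normalized distances, unexplained and unreliable complaints suffice to learn efficiently with $\tilde O(\sqrt T)$ regret and polylogarithmically many unfair rounds. With a single action and the same regret, an efficient learner needs about $\sqrt T$ unfair rounds under LWE, whereas logarithmically many suffice if the auditor names the pairs.

Our polynomial factors are large: Theorem 1 gives $d^{12}$ for Mahalanobis distances, compared with $k^2d^2$ under the stronger feedback of Gillen et al. How far can this be reduced? Can the dependence on $1/\alpha$ in Theorem 2 be made logarithmic, and can that theorem be extended to exact auditors? Finally, our hard instances have many individuals per round. What tradeoff can efficient single-action learners achieve when $k$ is constant?
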